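\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\cA{{\mathcal A}}\def\cH{{\mathcal H}}\def\cK{{\mathcal K}}\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}\def\cR{{\mathcal R}}\def\cS{{\mathcal S}}\def\cT{{\mathcal T}}
\def\cX{{\mathcal X}}\def\cY{{\mathcal Y}}\def\cZ{{\mathcal Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sGS}{sGS}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

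\title{Convergence of the accelerated semi-proximal ADMM:\\
$o(1/K)$ rates, identification of sparsity, and the role of finite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accelerated semi-proximal ADMM (AsPADMM) of Liu, Chen and Bai, which extends a method of Li and Lin, combines Nesterov extrapolation with a linearly increasing penalty. It was designed to keep its iterates sparse or of low rank. Its known $O(1/K)$ non-ergodic rate yields neither this property nor convergence of the iterates.
For every finite-dimensional two-block convex problem with a KKT point, and all admissible parameters with fixed proximal terms, we prove that the primal-dual sequence converges to a KKT point, that the objective error and the infeasibility are $o(1/K)$, and that the subgradients computed by the method converge. With $\ell_1$ or nuclear norm regularization, the iterates therefore acquire the exact support or rank of their limit in finitely many steps, provided that the limit is strictly complementary. For semialgebraic objectives the rate improves to $O(K^{-1-\varepsilon})$, with a problem-dependent $\varepsilon>0$.
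For general convex objectives the $o(1/K)$ rate is sharp in two ways. No faster prescribed rate holds, even with scalar variables. In infinite dimensions the iterates still converge weakly, but we construct a conic feasibility problem whose infeasibility is not $o(1/K)$.
Finally, a modified symmetric Gauss-Seidel scheme extends the finite-dimensional results to multi-block composite quadratic problems without strong convexity.
\end{abstract}

\section{Introduction}

We study the linearly constrained convex problem
\begin{equation}\label{P}
\min_{x\in\cX,\,y\in\cY}\{f(x)+g(y)\mid Ax+By=c\}.
\end{equation}
Here $f$ and $g$ are closed proper convex functions, $A:\cX\to\cZ$ and $B:\cY\to\cZ$ are linear, and $c\in\cZ$. The real Hilbert spaces $\cX,\cY,\cZ$ are finite-dimensional unless we say otherwise. For a penalty parameter $\lambda>0$, the augmented Lagrangian of \eqref{P} is
\[
\cL_\lambda(x,y,z):=f(x)+g(y)-\ip{z}{Ax+By-c}+\frac{\lambda}{2}\|Ax+By-c\|^2 .
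\]

The alternating direction method of multipliers (ADMM) \cite{GM75,GM76} and its semi-proximal version \cite{FPST} are standard tools for \eqref{P}. After $K$ steps of ADMM, the average of the iterates has error $O(1/K)$ \cite{MS}, while the last iterate is only guaranteed an error $o(1/\sqrt K)$ \cite{DY}. Averaging destroys sparsity and low rank. For this reason Li and Lin \cite{LL} introduced an ADMM with extrapolation and increasing penalties, whose last iterate has objective error and infeasibility $O(1/K)$. They also showed that this order is optimal as a uniform bound. Liu, Chen and Bai \cite{LCB} added semi-proximal terms, which make the subproblems solvable, and proved the same rate. Their method \cite[Algorithm 3]{LCB} is the following, with $t_k=1/\theta^k$ in their notation. The operators $\Sigma_f,\Sigma_g\succeq0$ are convexity moduli, defined in Section~\ref{sec:pre}, and may be zero.

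\begin{algorithm}[AsPADMM]\label{alg1}
Choose $x^0$, $y^0=y^{-1}$, $z^0$, $\lambda>0$, $\tau\in(0,1)$, and self-adjoint operators $\cS,\cT\succeq0$ with
\begin{equation}\label{pd}
\Sigma_f+\cS+\lambda A^*A\succ0,\qquad \Sigma_g+\cT+\lambda B^*B\succ0 .
\end{equation}
Put $t_k:=1+(1-\tau)k$ for $k\ge-1$. For $k=0,1,\ldots$, compute
\begin{enumerate}
\item $v^k:=y^k+\frac{t_{k-1}-1}{t_k}(y^k-y^{k-1})$;
\item $x^{k+1}:=\argmin_x\ \cL_{\lambda t_k}(x,v^k,z^k)+\frac12\|x-x^k\|_\cS^2$;
\item $y^{k+1}:=\argmin_y\ \cL_{\lambda t_k}(x^{k+1},y,z^k)+\frac12\|y-y^k\|_\cT^2$;
\item $z^{k+1}:=z^k-\tau\lambda(Ax^{k+1}+By^{k+1}-c)$.
\end{enumerate}
\end{algorithm}

The $O(1/K)$ theorems of \cite{LL,LCB} concern the objective value and the residual $r^k:=Ax^k+By^k-c$. They leave two questions open. Do the iterates converge? And do they become sparse or of low rank, as the method intends?

The second question is delicate. If $g=\|\cdot\|_1$, $B=-I$ and $\cT=0$, then Step 3 is a soft thresholding at the level $1/(\lambda t_k)$, which vanishes at the same speed as the known error bound. The vector that controls the zero pattern of $y^k$ is not $z^k$ but
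\[
\hat z^k=z^k-\lambda(1-\tau)\,k\,r^k .
\]
The estimate $r^k=O(1/k)$ only keeps $\hat z^k-z^k$ bounded. For this difference to vanish, one needs precisely $r^k=o(1/k)$.

Similar questions have been answered for other accelerated methods. For the accelerated forward-backward method with strong damping, the iterates converge \cite{CD} and the rate is little-$o$ \cite{AP}. Convergence under critical damping was proved only recently \cite{JR,BFN}. For accelerated augmented Lagrangian methods, which treat all primal variables jointly, convergence was shown in \cite{BCN}, and convergence with little-$o$ rates in \cite{HHXF,He}. These little-$o$ rates come from a summable velocity term in the energy inequality, and Algorithm~\ref{alg1} has no such term. Among splitting methods with Nesterov extrapolation, \cite{CSR} proves convergence of the iterates when the dual problem is strongly convex on a suitable subspace, and \cite{TZ} improves the $O(1/K)$ objective rate along a subsequence after changing the parameters. A different way to accelerate ADMM keeps the penalty fixed and applies the Halpern or the fast Krasnosel'ski\u{\i}-Mann iteration \cite{BN}. The latter gives convergence and $o(1/K)$ rates \cite{SYZZ}. That analysis uses a fixed nonexpansive map, so it does not apply when the penalty grows.

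In this paper we answer both questions for Algorithm~\ref{alg1} and determine its asymptotic rate on general convex problems. Assume that \eqref{P} has a Karush-Kuhn-Tucker (KKT) point.
\begin{itemize}
\item The whole sequence converges to a KKT point, the objective error and the infeasibility are $o(1/K)$, and the computed subgradients converge. If $f$ and $g$ are semialgebraic, the rate is $O(K^{-1-\varepsilon})$ for some $\varepsilon>0$ (Theorem~\ref{thm:main}). No smoothness, uniqueness or error bound is assumed.
\item For general convex objectives, no prescribed rate faster than $1/K$ holds (Proposition~\ref{prop:slow}). In infinite dimensions the $o(1/K)$ rate itself is false (Theorem~\ref{thm:inf}), so it has no dimension-free proof. This is in contrast with \cite{DY,AP,BN}, whose little-$o$ rates hold in every Hilbert space.
\item With $\ell_1$ or nuclear norm regularization, the support or the rank is identified in finitely many steps when the limit is strictly complementary (Corollary~\ref{cor:id}).
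\end{itemize}

The convergence proof has three ingredients. First, the staggered triple $(x^{k+1},y^k,\hat z^k)$ has a square-summable KKT residual, which controls the motion transversal to the solution set. Second, testing the energy inequality at a multiplier moved slightly into the relative interior of the dual solution set controls the dual motion along that set. Third, a summation by parts transfers this control to the primal variables. The first two steps use finite dimensionality.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:conv} proves convergence, and Section~\ref{sec:sharp} shows that the rate is sharp. Section~\ref{sec:multi} treats multi-block problems, Section~\ref{sec:app} gives the applications to sparsity and rank, and Section~\ref{sec:concl} concludes. Weak convergence in Hilbert spaces is proved in the appendix.

\section{Preliminaries}\label{sec:pre}

For a self-adjoint $\cS\succeq0$, let $\|x\|_\cS^2:=\ip{x}{\cS x}$. The self-adjoint operator $\Sigma_f\succeq0$ is assumed to satisfy
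\[
f(x')\ge f(x)+\ip{\xi}{x'-x}+\tfrac12\|x'-x\|^2_{\Sigma_f}\qquad\text{for all }x,x'\text{ and }\xi\in\partial f(x),
\]
and likewise for $\Sigma_g$. For $w=(x,y)$ we write
\[
F(w):=f(x)+g(y),\quad \cA w:=Ax+By,\quad \cR:={\rm Diag}(\cS,\cT),\quad \Sigma:={\rm Diag}(\Sigma_f,\Sigma_g),
\]
and we use the seminorm $|w|^2:=\|By\|^2+\|w\|_\cR^2$.

The letter $C$ denotes positive constants. They may depend on the problem, the parameters and the starting point, but not on iteration indices or on the KKT point used as a reference. Since $\|Ax\|\le\|\cA w\|+\|By\|$, condition \eqref{pd} gives
\begin{equation}\label{norm}
\|w\|^2\le C\big(|w|^2+\|\cA w\|^2+\|w\|_\Sigma^2\big).
\end{equation}

A KKT point is a pair $(w,z)$ with $\cA w=c$ and $\cA^*z\in\partial F(w)$. We assume that one exists. The KKT points are the saddle points of the Lagrangian, so they form a product $W^*\times Z^*$ of closed convex sets, where $W^*$ is the solution set of \eqref{P}. Let $F^*$ be the optimal value, and put
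\[
G(w;z):=F(w)-F^*-\ip{z}{\cA w-c}.
\]
This function is affine in $z$, and
\begin{equation}\label{gap}
G(w;z^\circ)\ge\tfrac12\|w-w^\circ\|_\Sigma^2\ge0\qquad\text{for all }w\text{ and all }(w^\circ,z^\circ)\in W^*\times Z^* .
\end{equation}

\begin{lemma}\label{lem:ri}
Let $\Pi$ be the orthogonal projector onto the span of $Z^*-Z^*$, and fix a point $z^\diamond$ in the relative interior $\ri Z^*$. There is $\delta>0$ such that $G(w;z^\diamond)\ge\delta\|\Pi(\cA w-c)\|$ for all $w$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ such that $z^\diamond+\delta a\in Z^*$ for every $a$ in the range of $\Pi$ with $\|a\|\le1$. By \eqref{gap}, $G(w;z^\diamond)\ge\delta\ip{a}{\cA w-c}$. Now maximize over $a$.
\end{proof}

A function is semialgebraic if its epigraph is a finite union of sets defined by finitely many polynomial equations and inequalities. The graph of its subdifferential is then semialgebraic as well. We use the following form of the {\L}ojasiewicz inequality.

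\begin{lemma}[{\cite[Corollary 2.6.7]{BCR}}]\label{lem:loj}
Let $D$ and $\rho$ be nonnegative continuous semialgebraic functions on a compact semialgebraic set, and suppose that $D$ vanishes wherever $\rho$ does. Then $D^N\le C\rho$ on this set for some integer $N\ge1$ and some $C>0$.
\end{lemma}

\section{Convergence of the accelerated semi-proximal ADMM}\label{sec:conv}

Write $w^k=(x^k,y^k)$. Let $\xi^k\in\partial F(w^k)$ be the subgradient given by the optimality conditions of Steps 2 and 3; see \eqref{xi} below.

\begin{theorem}\label{thm:main}
Suppose that the spaces are finite-dimensional and that \eqref{P} has a KKT point. Then the sequence generated by Algorithm~\ref{alg1} has the following properties.
\begin{enumerate}
\item[(a)] $(w^k,z^k)$ converges to a KKT point $(w^*,z^*)$, and $\xi^k\to\cA^*z^*$.
\item[(b)] $|F(w^K)-F^*|+\|\cA w^K-c\|=o(1/K)$.
\item[(c)] If $f$ and $g$ are semialgebraic, there is $\varepsilon>0$, depending on the problem, the parameters and the starting point, such that
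\[
|F(w^K)-F^*|+\|\cA w^K-c\|=O(K^{-1-\varepsilon}),\qquad \|w^K-w^*\|+\|z^K-z^*\|=O(K^{-\varepsilon}).
\]
\end{enumerate}
\end{theorem}

Replacing $(A,B,c,z)$ by $(\sqrt\lambda A,\sqrt\lambda B,\sqrt\lambda c,z/\sqrt\lambda)$, we assume in the proof that $\lambda=1$.

\subsection{The energy inequality}

Let $\hat w^0:=w^0$. For $k\ge0$, define $\Delta^k:=w^{k+1}-w^k$ and
\begin{align*}
\hat w^{k+1}&=(\hat x^{k+1},\hat y^{k+1}):=w^k+t_k\Delta^k,& u^k&:=B\hat y^k,\\
\hat z^k&:=z^k-(t_k-1)r^k,& d^k&:=(\hat z^k+u^k)-(\hat z^{k+1}+u^{k+1}).
\end{align*}
Since $t_{k+1}-1=t_k-\tau$, Step 4 gives $\hat z^{k+1}=z^k-t_kr^{k+1}$. Hence
\begin{gather}
\hat z^k-\hat z^{k+1}=t_kr^{k+1}-(t_k-1)r^k=\cA\hat w^{k+1}-c,\label{dz}\\
z^{k+1}=\Big(1-\frac{\tau}{t_k}\Big)z^k+\frac{\tau}{t_k}\hat z^{k+1},\qquad
w^{k+1}=\Big(1-\frac1{t_k}\Big)w^k+\frac1{t_k}\hat w^{k+1}.\label{avg}
\end{gather}
Step 1 gives $t_k(y^{k+1}-v^k)=\hat y^{k+1}-\hat y^k$, and therefore
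\[
z^k-t_k(Ax^{k+1}+Bv^k-c)=\hat z^{k+1}+u^{k+1}-u^k=\hat z^k-d^k .
\]
The optimality conditions of Steps 2 and 3 thus read
\begin{equation}\label{xi}
\xi^{k+1}=(\xi_f^{k+1},\xi_g^{k+1}):=\big(A^*(\hat z^k-d^k),\,B^*\hat z^{k+1}\big)-\cR\Delta^k\in\partial F(w^{k+1}).
\end{equation}
Consequently, for all $w=(x,y)$ and $z^\circ$,
\begin{equation}\label{pair}
\ip{\xi^{k+1}-\cA^*z^\circ}{w}=\ip{\hat z^k-d^k-z^\circ}{\cA w}-\ip{u^{k+1}-u^k}{By}-\ip{\cR\Delta^k}{w}.
\end{equation}

For a KKT point $\omega=(w^\circ,z^\circ)$ and $k\ge1$, put
\begin{align*}
J_k(\omega)&:=\ip{\xi^k-\cA^*z^\circ}{w^k-w^\circ},\\
E_k(\omega)&:=(t_k-1)G(w^k;z^\circ)+\tfrac12\|\hat z^k-z^\circ\|^2+\tfrac12\|u^k-By^\circ\|^2+\tfrac12\|w^k-w^\circ\|_\cR^2,\\
H_k(\omega)&:=\big(E_k(\omega)+\|z^k-z^\circ\|^2+\|B(y^k-y^\circ)\|^2\big)^{1/2}.
\end{align*}
By convexity, $J_k(\omega)\ge G(w^k;z^\circ)\ge0$. Expanding the squares and using $(t_k-1)r^k=z^k-\hat z^k$, we see that
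\begin{equation}\label{indep}
E_k(w^\circ,z^\circ)-\tfrac12\|z^k-z^\circ\|^2\quad\text{does not depend on }z^\circ .
\end{equation}
The next lemma is the estimate behind the $O(1/K)$ rates of \cite{LL,LCB}, with its dissipation terms retained.

\begin{lemma}\label{lem:energy}
For every KKT point $\omega$ and every $k\ge1$,
\[
E_{k+1}(\omega)+\tau J_{k+1}(\omega)+\tfrac12\|d^k\|^2+(t_k-\tfrac12)\|\Delta^k\|_\cR^2\le E_k(\omega).
\]
\end{lemma}

\begin{proof}
Write $G_k=G(w^k;z^\circ)$. Apply \eqref{pair} to $w=\hat w^{k+1}-w^\circ=w^{k+1}-w^\circ+(t_k-1)\Delta^k$. By convexity, the left side is at least
\[
J_{k+1}+(t_k-1)(G_{k+1}-G_k)\ge\tau J_{k+1}+(t_{k+1}-1)G_{k+1}-(t_k-1)G_k .
\]
By \eqref{dz}, the three terms on the right side, with their signs, equal
\begin{align*}
&\tfrac12\big(\|\hat z^k-z^\circ\|^2-\|\hat z^{k+1}-z^\circ\|^2+\|u^{k+1}-u^k\|^2-\|d^k\|^2\big),\\
&\tfrac12\big(\|u^k-By^\circ\|^2-\|u^{k+1}-By^\circ\|^2-\|u^{k+1}-u^k\|^2\big),\\
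&\tfrac12\big(\|w^k-w^\circ\|_\cR^2-\|w^{k+1}-w^\circ\|_\cR^2\big)-(t_k-\tfrac12)\|\Delta^k\|_\cR^2 .
\end{align*}
Adding them proves the lemma.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\omega=(w^\circ,z^\circ)$ be a KKT point, $n\ge1$ and $h\ge H_n(\omega)$. For all $k\ge n$ we have $H_k(\omega)^2\le5h^2$ and
\begin{gather*}
\|w^k-w^\circ\|+\|z^k-z^\circ\|+\|\hat z^k-z^\circ\|+\|u^k-By^\circ\|\le Ch,\\
\|r^k\|+\|B(y^{k+1}-y^k)\|\le Ch/t_k .
\end{gather*}
Moreover, $\sum_{k\ge n}\big(J_{k+1}(\omega)+\|d^k\|^2+t_k\|\Delta^k\|_\cR^2\big)\le Ch^2$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:energy} gives the last assertion and $E_k(\omega)\le h^2$. By \eqref{avg}, $z^k$ is a convex combination of $z^n,\hat z^{n+1},\ldots,\hat z^k$, and $By^k$ is a convex combination of $By^n,u^{n+1},\ldots,u^k$. So $\|z^k-z^\circ\|^2$ and $\|B(y^k-y^\circ)\|^2$ are at most $2h^2$, and $H_k(\omega)^2\le5h^2$. The second display follows from
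\[
(t_k-1)r^k=z^k-\hat z^k,\qquad t_kB(y^{k+1}-y^k)=u^{k+1}-By^k,
\]
because $t_k\le C(t_k-1)$ for $k\ge1$. Finally, \eqref{norm} and \eqref{gap} give $\|w^k-w^\circ\|\le Ch$.
\end{proof}

The central quantity in the proof is
\[
H_k:=\inf\{H_k(\omega)\mid\omega\in W^*\times Z^*\}.
\]
Lemma~\ref{lem:stab} gives $H_k^2\le5H_n^2$ for $k\ge n\ge1$. Our goal is to show that $H_k\to0$.

\subsection{Approach to the solution set}

Let $D_k:=\dist(\hat z^k,Z^*)+\inf_{w^\circ\in W^*}|w^k-w^\circ|$.

\begin{lemma}\label{lem:stag}
We have $D_k\to0$. If $f$ and $g$ are semialgebraic, then $\sum_kD_k^{2N}<\infty$ for some integer $N\ge1$.
\end{lemma}

\begin{proof}
In \eqref{xi}, the two subgradients $\xi_f^{k+1}$ and $\xi_g^k$ involve the same multiplier $\hat z^k$. For $k\ge1$, we therefore consider
\[
\bar w^k:=(x^{k+1},y^k),\qquad \bar\xi^k:=(\xi_f^{k+1},\xi_g^k)\in\partial F(\bar w^k).
\]
Let $\rho(w,z,\xi):=\|\xi-\cA^*z\|+\|\cA w-c\|$. Since $\cA\bar w^k-c=r^{k+1}-B(y^{k+1}-y^k)$, Lemma~\ref{lem:stab} gives
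\begin{equation}\label{rho}
\rho_k:=\rho(\bar w^k,\hat z^k,\bar\xi^k)\le C\big(\|d^k\|+\|\Delta^k\|_\cR+\|\Delta^{k-1}\|_\cR+1/t_k\big),\qquad\sum_k\rho_k^2<\infty .
\end{equation}
The triples $(\bar w^k,\hat z^k,\bar\xi^k)$ are bounded. They lie in a compact set $\Gamma$, the intersection of the closed set $\{(w,z,\xi)\mid\xi\in\partial F(w)\}$ with a closed ball. On $\Gamma$, the continuous function $D(w,z):=\dist(w,W^*)+\dist(z,Z^*)$ vanishes wherever $\rho$ does. By compactness, $D(\bar w^k,\hat z^k)\to0$. In the semialgebraic case, Lemma~\ref{lem:loj} gives $D(\bar w^k,\hat z^k)^N\le C\rho_k$.

Finally, $|w^k-\bar w^k|\le\|\Delta^k\|_\cR$, so $D_k\le C\,D(\bar w^k,\hat z^k)+\|\Delta^k\|_\cR$. Both claims follow.
\end{proof}

\subsection{Motion along the solution set}

Lemma~\ref{lem:stag} does not prevent $\hat z^k$ and $u^k$ from oscillating forever. The next estimate does.

\begin{proposition}\label{prop:key}
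There is $C>0$ such that, for all $m>n\ge1$,
\[
\sum_{k=n}^{m-1}\frac{H_{k+1}^2}{t_k}\le CH_n\Big(H_n+\sum_{k=n}^{m-1}\frac{D_{k+1}}{t_k}\Big).
\]
\end{proposition}

\begin{proof}
All sums below run over $n\le k<m$. Put $\sigma:=\sum D_{k+1}/t_k$ and $\bar H:=1+\sup_kH_k<\infty$. Take any $h\in(H_n,\bar H]$ and a KKT point $\omega=(w^\circ,z^\circ)$ with $H_n(\omega)\le h$. Then $\|z^\circ\|\le\|z^n\|+\bar H\le C$. We use the bounds of Lemma~\ref{lem:stab} throughout, and write $J_k=J_k(\omega)$.

\medskip
\emph{Step 1: the dual motion.} We claim that
\begin{equation}\label{step1}
\sum\|r^{k+1}\|\le C(h+\sigma).
\end{equation}
Let $\beta:=h/\bar H\in(0,1]$ and $z':=(1-\beta)z^\circ+\beta z^\diamond\in Z^*$. Then $\|z'-z^\circ\|\le Ch$, so \eqref{indep} gives $E_n(w^\circ,z')\le Ch^2$. By \eqref{gap} and Lemma~\ref{lem:ri},
\[
J_{k+1}(w^\circ,z')\ge G(w^{k+1};z')\ge\beta\,G(w^{k+1};z^\diamond)\ge\beta\delta\|\Pi r^{k+1}\|.
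\]
Lemma~\ref{lem:energy} at the KKT point $(w^\circ,z')$ now gives $\sum\|\Pi r^{k+1}\|\le Ch^2/\beta\le Ch$.

For the other component, let $\vartheta_k:=\dist(z^k,Z^*)$. By \eqref{avg} and the convexity of the distance,
\[
\vartheta_{k+1}\le(1-\tau/t_k)\vartheta_k+\tau D_{k+1}/t_k .
\]
Summing gives $\sum\vartheta_k/t_k\le h/\tau+\sigma$. Since $I-\Pi$ vanishes on $Z^*-Z^*$,
\[
\|(I-\Pi)r^{k+1}\|=\frac{\|(I-\Pi)(z^k-\hat z^{k+1})\|}{t_k}\le\frac{\vartheta_k+D_{k+1}}{t_k}.
\]
This proves \eqref{step1}.

\medskip
\emph{Step 2: the primal motion.} Let $p^k:=B(y^k-y^\circ)$, $q^k:=u^k-By^\circ$ and $b^k:=p^{k+1}-p^k$. We claim that
\begin{equation}\label{step2}
\sum t_k\|b^k\|^2\le Ch(h+\sigma).
\end{equation}
Applying \eqref{pair} to $w=w^{k+1}-w^\circ$ gives
\[
J_{k+1}=\ip{\hat z^k-d^k-z^\circ}{r^{k+1}}-\ip{q^{k+1}}{p^{k+1}}+\ip{q^k}{p^k}+\ip{q^k}{b^k}-\ip{\cR\Delta^k}{w^{k+1}-w^\circ}.
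\]
By the definitions of $d^k$ and $u^{k+1}$,
\[
q^k=p^k+t_kb^k+d^k+\hat z^{k+1}-\hat z^k .
\]
Substitute this into $\ip{q^k}{b^k}$, and set $V_k:=\ip{q^k}{p^k}-\frac12\|p^k\|^2+\frac12\|w^k-w^\circ\|_\cR^2$. We obtain the identity
\begin{align*}
(t_k-\tfrac12)\|b^k\|^2={}&V_{k+1}-V_k+J_{k+1}+\tfrac12\|\Delta^k\|_\cR^2-\ip{d^k}{b^k}\\
&-\ip{\hat z^k-d^k-z^\circ}{r^{k+1}}+\ip{\hat z^k-\hat z^{k+1}}{b^k}.
\end{align*}
Here $|V_k|\le Ch^2$ and $\|b^k\|\le Ch/t_k$. Since $\sum t_k^{-2}\le C$, the terms on the right in the first line sum to at most $Ch^2$. By \eqref{dz}, the second line is at most $Ch(\|r^k\|+\|r^{k+1}\|)$. As $\|r^n\|\le Ch$, \eqref{step2} follows from \eqref{step1}.

\medskip
\emph{Step 3: change of the reference point.} Let $\tilde z$ be the projection of $\hat z^{k+1}$ onto $Z^*$, and let $\tilde w\in W^*$. Then $\|\tilde z-z^\circ\|\le Ch$, and
\begin{align*}
G(w^{k+1};\tilde z)&=G(w^{k+1};z^\circ)+\ip{z^\circ-\tilde z}{r^{k+1}}\le J_{k+1}+Ch\|r^{k+1}\|,\\
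\|z^{k+1}-\tilde z\|&\le D_{k+1}+t_k\|r^{k+1}\|,\\
\|u^{k+1}-B\tilde y\|&\le|w^{k+1}-\tilde w|+t_k\|b^k\|.
\end{align*}
Insert these bounds into $H_{k+1}(\tilde w,\tilde z)^2$ and take the infimum over $\tilde w$. Using $t_k\|r^{k+1}\|\le Ch$ and $D_{k+1}\le Ch$, we get
\[
\frac{H_{k+1}^2}{t_k}\le C\Big(J_{k+1}+h\|r^{k+1}\|+t_k\|b^k\|^2+\frac{hD_{k+1}}{t_k}\Big).
\]
By \eqref{step1} and \eqref{step2}, the right side sums to at most $Ch(h+\sigma)$. It remains to let $h\downarrow H_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $H_m^2\le5H_{k+1}^2$ for $k<m$, Proposition~\ref{prop:key} gives
\begin{equation}\label{rec}
H_m^2\sum_{k=n}^{m-1}\frac1{t_k}\le CH_n\Big(H_n+\sum_{k=n}^{m-1}\frac{D_{k+1}}{t_k}\Big).
\end{equation}
Take $n=1$ and let $m\to\infty$. Because $\sum_k1/t_k=\infty$ and $D_k\to0$, we obtain $H_m\to0$.

By Lemma~\ref{lem:stab}, the tail $\{(w^k,z^k)\}_{k\ge n}$ lies within distance $CH_n(\omega)$ of $\omega$, for every KKT point $\omega$. Its diameter and its distance to $W^*\times Z^*$ are thus at most $CH_n$. So the sequence converges to a KKT point $(w^*,z^*)$. The same lemma and \eqref{xi} give
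\begin{equation}\label{fin1}
\|w^n-w^*\|+\|z^n-z^*\|+\|\hat z^n-z^*\|+\|\xi^{n+1}-\cA^*z^*\|\le CH_n .
\end{equation}
Next, $|F(w^n)-F^*|\le G(w^n;z^\circ)+\|z^\circ\|\,\|r^n\|$ for every $z^\circ\in Z^*$. Letting $H_n(\omega)$ approach $H_n$, with $z^\circ$ bounded as before, we find
\begin{equation}\label{fin2}
|F(w^n)-F^*|+\|r^n\|\le CH_n/n .
\end{equation}
This proves (a) and (b).

In the semialgebraic case, Lemma~\ref{lem:stag} and H\"older's inequality give $\sum_{k\ge n}D_{k+1}/t_k\le Cn^{-1/(2N)}$. For an integer $\Lambda\ge2$ we have $\sum_{k=n}^{\Lambda n-1}1/t_k\ge\frac12\log\Lambda$. The constant in \eqref{rec} does not depend on $\Lambda$, so we can fix $\Lambda$ so large that
\[
H_{\Lambda n}\le\tfrac12\big(H_n+n^{-1/(2N)}\big)\qquad\text{for all }n\ge1 .
\]
Iterating gives $H_{\Lambda^j}=O(\Lambda^{-j\varepsilon})$ for any positive $\varepsilon<\min\{1/(2N),\log2/\log\Lambda\}$. Since $H_K^2\le5H_{\Lambda^j}^2$ for $K\ge\Lambda^j$, we get $H_K=O(K^{-\varepsilon})$. Now (c) follows from \eqref{fin1} and \eqref{fin2}.
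\end{proof}

\begin{remark}
Theorem~\ref{thm:main} concerns a fixed problem. It does not conflict with the lower bound of order $1/K$ in \cite{LL}, where the problem depends on $K$.
\end{remark}

\section{Sharpness of the convergence rate}\label{sec:sharp}

In this section $\tau\in(0,1)$ is arbitrary, $\lambda=1$ and $\cS=\cT=0$. Define $\gamma_0:=0$, $\gamma_1:=1$ and $\gamma_{k+1}:=\gamma_kt_k/(t_k-1)$ for $k\ge1$. These weights are increasing and have exact order $k^{1/(1-\tau)}$. By \eqref{avg},
\begin{equation}\label{weights}
\gamma_kw^k=\sum_{l=1}^k(\gamma_l-\gamma_{l-1})\,\hat w^l\qquad(k\ge1).
\end{equation}

\subsection{No faster rate holds in finite dimensions}

\begin{proposition}\label{prop:slow}
Let $\eta_K>0$ and $\eta_K\to0$. There are a problem \eqref{P} with $\cX=\cY=\cZ=\mathbb R$ that has a KKT point, and a starting point, such that Algorithm~\ref{alg1} satisfies
\[
\limsup_{K\to\infty}\ \frac{K}{\eta_K}\,\min\{F(w^K)-F^*,\ \|r^K\|\}=\infty .
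\]
\end{proposition}

\begin{proof}
Choose $1\le k_1<k_2<\cdots$ with $\eta_{k_j}\le4^{-j}$. Set
\[
x^k:=\sum_{j\ge1}\frac{2^{-j}}{k_j}\min\Big\{1,\frac{\gamma_{k_j}}{\gamma_k}\Big\}\quad(k\ge1),\qquad z^k:=1+\tau\sum_{l>k}x^l\quad(k\ge0).
\]
The sequence $x^k$ is positive and nonincreasing. It is summable, because $1/(1-\tau)>1$ implies $\sum_k\min\{1,\gamma_{k_j}/\gamma_k\}\le Ck_j$. In particular $kx^k\to0$, so $\hat z^k:=z^k-(t_k-1)x^k\to1$. Since $\gamma_kx^k$ is nondecreasing,
\[
\hat z^k-\hat z^{k+1}=t_kx^{k+1}-(t_k-1)x^k\ge0\qquad(k\ge1).
\]
Thus the points $(x^k,\hat z^k)$, $k\ge1$, together with $(0,1)$, form a monotone subset of $\mathbb R^2$. This set lies in the graph of $\partial f$ for some closed proper convex $f$ \cite[Section 24]{Roc}.

Let $g$ be the indicator function of $\{0\}$, take the constraint $x+y=0$, and let $y^0=0$. Then $(0,0,1)$ is a KKT point. The sequence $(x^k,0,z^k)$ is the one generated by Algorithm~\ref{alg1}, since $z^k-t_kx^{k+1}=\hat z^{k+1}\in\partial f(x^{k+1})$. Finally, $f(x^k)-f(0)\ge x^k=r^k$ and $k_jx^{k_j}\ge2^{-j}\ge2^j\eta_{k_j}$.
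\end{proof}

\subsection{The rate fails in infinite dimensions}

In a general Hilbert space, the $O(1/K)$ rate remains valid and the iterates converge weakly (Proposition~\ref{prop:weak} in the appendix). The little-$o$ rate does not survive.

\begin{theorem}\label{thm:inf}
For every $\tau\in(0,1)$ there are a closed convex cone $\cK\subset\ell^2\times\ell^2$ and a starting point with the following property. Let $f$ be the indicator function of $\cK$, let $g=0$ on $\ell^2$, and take the constraint $x-(y,0)=0$. Then the origin is a KKT point, and Algorithm~\ref{alg1} with $\lambda=1$ and $\cS=\cT=0$ satisfies
\[
\limsup_{K\to\infty}K\|r^K\|>0 .
\]
\end{theorem}

The cone is an intersection of half-spaces that act one after another. The $j$-th half-space reflects $\hat y^k$ from the $j$-th coordinate axis to the next one, with almost no loss of norm. Halfway through each reflection, a fixed share of the energy is carried by $\hat z^k$. Moving an iterate along an orthonormal sequence is a classical way to disprove strong convergence; see Hundal \cite{Hun}.

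\begin{proof}
\emph{Step 1: reduction.} Suppose that the first component of $z^0$ is zero. Then Steps 3 and 4 make $y^k$ the first component of $x^k$, and keep the first component of $z^k$ equal to zero. Write $\hat z^k=(0,\zeta^k)$. By \eqref{dz} and \eqref{xi},
\begin{equation}\label{red}
\hat x^k=(\hat y^k,\ \zeta^{k-1}-\zeta^k),\qquad \xi_f^k=(\hat y^{k-1}-\hat y^k,\ \zeta^k)\qquad(k\ge1).
\end{equation}

Conversely, let $\{\hat y^k\}_{k\ge0}$ and $\{\zeta^k\}_{k\ge0}$ be any sequences in $\ell^2$. Put $y^0=\hat y^0$ and $z^0=(0,\zeta^0)$. Define $\hat x^k$ and $\xi_f^k$ by \eqref{red}, $w^k$ by \eqref{weights}, and $z^k$ by Step 4. Then $\hat z^k=(0,\zeta^k)$ by \eqref{dz}, and Step 3 is satisfied. Step 2 is satisfied as well if, for each $k\ge1$, the point $x^k$ belongs to $\cK$ and $\xi_f^k$ is normal to $\cK$ at $x^k$. We construct sequences and a cone with this property.

\medskip
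\emph{Step 2: the construction.} Let $\{e_j\}$ be the standard basis of $\ell^2$. Put $k_1:=1$. Given $k_j$, choose an even integer $n_j\ge2^{j+1}\gamma_{k_j}$ and put $k_{j+1}:=k_j+n_j$. Define
\[
\varphi_j:=\frac{\pi}{n_j},\qquad s_j:=\tan\varphi_j,\qquad
\chi_j:=\frac1{1-\mathrm is_j}=\cos\varphi_j\,\exp(\mathrm i\varphi_j),\qquad\kappa_j:=\cos^{n_j}\varphi_j .
\]
Then $\chi_j^{n_j}=-\kappa_j$. Since $\varphi_j\le\pi/4$, we have $s_j\le2\pi/n_j$ and $\log\kappa_j\ge-\pi^2/n_j$. So the numbers $\alpha_1:=1$, $\alpha_{j+1}:=\sqrt{\kappa_j}\,\alpha_j$ decrease to a limit $\alpha>0$. Put
\[
\nu_j:=\frac{e_j-\sqrt{\kappa_j}\,e_{j+1}}{\sqrt{1+\kappa_j}},\qquad\mu_j:=\frac{\alpha_j}{\sqrt{1+\kappa_j}},\qquad a_j:=(s_j\nu_j,\,e_j),
\]
and let
\[
\cK:=\{x\in\ell^2\times\ell^2\mid\ip{a_j}{x}\le0\text{ for all }j\ge1\}.
\]
For $k=k_j+m$ with $0\le m\le n_j$, define
\[
\hat y^k:=\alpha_je_j-\mu_j(1-\re\chi_j^m)\,\nu_j,\qquad\zeta^k:=\mu_j(\im\chi_j^m)\,e_j .
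\]
At $m=n_j$ these formulas give $\alpha_{j+1}e_{j+1}$ and $0$, so consecutive blocks agree. The identity $\chi_j^{m-1}=(1-\mathrm is_j)\chi_j^m$ reads
\begin{equation}\label{rot}
\re\chi_j^{m-1}-\re\chi_j^m=s_j\im\chi_j^m,\qquad\im\chi_j^{m-1}-\im\chi_j^m=-s_j\re\chi_j^m .
\end{equation}
As $\im\chi_j^m\ge0$ for $0\le m\le n_j$, the real part is nonincreasing in $m$. Hence, during the $j$-th block, $\hat y^k$ stays on the segment from $\alpha_je_j$ to $\alpha_{j+1}e_{j+1}$. In particular $\|\hat y^k\|\le1$.

It remains to choose the initial values. Let $\hat y^0:=e_1$, and let $\zeta^0$ have the coordinates
\[
\zeta_j^0:=-s_j\sum_{l=1}^{k_j}(\gamma_l-\gamma_{l-1})\ip{\nu_j}{\hat y^l}.
\]
Then $|\zeta_j^0|\le s_j\gamma_{k_j}\le\pi2^{-j}$, so $\zeta^0\in\ell^2$.

\medskip
\emph{Step 3: verification.} Fix $j$. For $k=k_j+m$ with $1\le m\le n_j$, we have $\ip{\nu_j}{\hat y^k}=\mu_j\re\chi_j^m$. So \eqref{red} and \eqref{rot} give
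\begin{equation}\label{active}
\xi_f^k=\mu_j(\im\chi_j^m)\,a_j,\qquad\ip{a_j}{\hat x^k}=0 .
\end{equation}
For every other $k\ge2$, the $j$-th coordinates of $\zeta^{k-1}$ and $\zeta^k$ vanish, so $\ip{a_j}{\hat x^k}=s_j\ip{\nu_j}{\hat y^k}$. This number is nonnegative if $k\le k_j$, since $\hat y^k$ is then a nonnegative combination of $e_1,\ldots,e_j$. It is nonpositive if $k>k_{j+1}$, since $\hat y^k$ is then a nonnegative combination of $e_{j+1},e_{j+2},\ldots$.

We also have $\ip{a_j}{\hat x^1}=s_j\ip{\nu_j}{\hat y^1}+\zeta_j^0$. By \eqref{weights} and the choice of $\zeta^0_j$, it follows that $\ip{a_j}{x^{k_j}}=0$. Thus $\gamma_k\ip{a_j}{x^k}$ is nondecreasing for $1\le k\le k_j$, equals zero for $k_j\le k\le k_{j+1}$, and is nonincreasing afterwards.

This shows that $x^k\in\cK$ for all $k\ge1$. We have $\xi_f^1=0$. For $k\ge2$, \eqref{active} shows that $\xi_f^k$ is a nonnegative multiple of a vector $a_j$ with $\ip{a_j}{x^k}=0$, so it is normal to $\cK$ at $x^k$. By Step 1, we have constructed a run of Algorithm~\ref{alg1}.

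\medskip
\emph{Step 4: the residual.} Let $m_j:=k_j+n_j/2$. Then $k_{j+1}\le2m_j$ and
\[
\|\hat z^{m_j}-\hat z^{k_{j+1}}\|=\mu_j\sqrt{\kappa_j}\ge\alpha/\sqrt2 .
\]
On the other hand, the definition of $\hat z^k$ and the multiplier update give
\[
\hat z^{m_j}-\hat z^{k_{j+1}}=\tau\sum_{k=m_j+1}^{k_{j+1}}r^k-(t_{m_j}-1)r^{m_j}+(t_{k_{j+1}}-1)r^{k_{j+1}} .
\]
If $k\|r^k\|\to0$, the right side would tend to zero, which is a contradiction.
\end{proof}

\section{Extension to multi-block problems}\label{sec:multi}

We return to finite dimensions. Let $x=(x_1,\ldots,x_p)$ and $y=(y_1,\ldots,y_q)$, and consider \eqref{P} with
\begin{equation}\label{multi}
f(x)=f_1(x_1)+h_1(x),\qquad g(y)=g_1(y_1)+h_2(y),
\end{equation}
where $f_1,g_1$ are closed proper convex functions and $h_1,h_2$ are convex quadratics. For this problem, \cite[Algorithm 5]{LCB} uses one symmetric Gauss-Seidel (sGS) cycle for each of $x$ and $y$. The $x$-cycle starts at $x^k$, which creates a proximal term that is centered at $x^k$ and grows with the penalty. To offset this growth, \cite[Theorem 3]{LCB} assumes a lower bound on the convexity moduli. That assumption cannot simply be dropped.

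\begin{example}
Let $\mu>0$. Minimize $\frac\mu2x_1^2$ subject to $x_1+x_2+y=0$, with $g$ the indicator function of $\{0\}$. Take $\lambda=1$, $y^0=z^0=0$, $x_1^0=1$ and no additional proximal terms. Minimizing the augmented Lagrangian in the order $x_2,x_1,x_2$ gives
\[
x_1^{k+1}=\frac{t_k}{t_k+\mu}\,x_1^k,\qquad x_2^{k+1}=-x_1^{k+1},\qquad z^{k+1}=0 .
\]
The objective error has exact order $K^{-2\mu/(1-\tau)}$. The exponent is arbitrarily small for small $\mu$.
\end{example}

The remedy is to center the growing part of the proximal term at the extrapolated point, as in the linearized method of \cite{LL}.

\begin{algorithm}[AsPADMM with extrapolated proximal terms]\label{alg2}
Choose in addition self-adjoint $\widehat\cS,\widehat\cT\succeq0$, and require \eqref{pd} only with $A^*A+\widehat\cS$ and $B^*B+\widehat\cT$ in place of $A^*A$ and $B^*B$. Put $x^{-1}=x^0$ and $\bar x^k:=x^k+\frac{t_{k-1}-1}{t_k}(x^k-x^{k-1})$. Run Algorithm~\ref{alg1} with the terms
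\[
\frac{\lambda t_k}{2}\|x-\bar x^k\|_{\widehat\cS}^2\qquad\text{and}\qquad\frac{\lambda t_k}{2}\|y-v^k\|_{\widehat\cT}^2
\]
added to the objectives of Steps 2 and 3, respectively.
\end{algorithm}

\begin{theorem}\label{thm:multi}
Under the assumptions of Theorem~\ref{thm:main}, its conclusions (a), (b) and (c) hold for Algorithm~\ref{alg2}.
\end{theorem}

\begin{proof}
We use the standard device of representing a proximal term by an extra variable; compare \cite{OV}. Add a free variable $x'\in\cY$ to the first block and a free variable $y'\in\cX$ to the second, with no cost and no proximal term. Add the constraints
\[
\widehat\cS^{1/2}x-y'=0,\qquad x'-\widehat\cT^{1/2}y=0,
\]
with multipliers $z'$ and $z''$. The enlarged problem satisfies \eqref{pd}. Its KKT points are those of \eqref{P}, extended by these constraints and by $z'=z''=0$. Its objective is semialgebraic if $F$ is.

Apply Algorithm~\ref{alg1} to it, starting from $y'^0=\widehat\cS^{1/2}x^0$ and $z'^0=z''^0=0$. By induction, $y'^k=\widehat\cS^{1/2}x^k$ and $z'^k=0$. So the first new constraint adds $\frac{\lambda t_k}{2}\|x-\bar x^k\|^2_{\widehat\cS}$ to Step 2. That step also gives $x'^{k+1}=\widehat\cT^{1/2}v^k+z''^k/(\lambda t_k)$. So the second new constraint adds $\frac{\lambda t_k}{2}\|y-v^k\|^2_{\widehat\cT}$ to Step 3, up to a constant. The variables $(x^k,y^k,z^k)$ therefore follow Algorithm~\ref{alg2}, and Theorem~\ref{thm:main} applies.
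\end{proof}

We now choose the operators for \eqref{multi}. Let $\cH\succeq A^*A$ be self-adjoint, with block diagonal part $\cH_d\succ0$ and strictly upper block triangular part $\cH_u$. Put $\sGS(\cH):=\cH_u\cH_d^{-1}\cH_u^*$. The sGS decomposition theorem \cite[Theorem 1]{LST} states that $\widehat\cH:=\cH+\sGS(\cH)\succ0$. It also states that, for a closed proper convex $\phi$, minimizing
\[
\Phi(x):=\phi(x_1)+\tfrac12\|x\|_\cH^2-\ip{a}{x}
\]
over the blocks in the order $p,\ldots,2,1,2,\ldots,p$, starting from $\tilde x$, produces the minimizer of $\Phi(x)+\frac12\|x-\tilde x\|^2_{\sGS(\cH)}$.

Let $\cP$ be the Hessian of $h_1$. Choose $\ell\ge0$ with $\ell\widehat\cH\succeq\cP$, and set
\[
\widehat\cS:=\widehat\cH-A^*A,\qquad\cS:=\ell\widehat\cH-\cP .
\]
The quadratic part of the $x$-subproblem then has the Hessian $(\ell+\lambda t_k)\widehat\cH$. After division by $\ell+\lambda t_k$, this subproblem is solved exactly by one sGS cycle. The $y$-subproblem is treated in the same way. Thus Theorem~\ref{thm:multi} provides an sGS method for \eqref{multi} that converges at the rate $o(1/K)$ whenever a KKT point exists, with no condition on $\Sigma_f$ or $\Sigma_g$.

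\section{Applications}\label{sec:app}

The $\ell_1$ norm, the matrix and tensor nuclear norms, and convex quadratics are semialgebraic. So are the indicator functions of polyhedra, spectral norm balls and the positive semidefinite cone. Hence the rate $O(K^{-1-\varepsilon})$ holds for the Lasso, for convex models of robust matrix and tensor completion, and for semidefinite programs, whenever a KKT point exists.

The convergence of the subgradients also answers the question about structure. Let $y_1$ be a block of $y$, possibly all of it. Suppose that
\[
g(y)=\varrho\,\mathcal N(y_1)+\psi(y),
\]
where $\varrho>0$, $\psi$ is convex and differentiable on $\cY$, and $\mathcal N$ is the $\ell_1$ norm or the nuclear norm. Let $(x^*,y^*,z^*)$ be the limit of the iterates. Let $s^*$ be the first block of $\varrho^{-1}(B^*z^*-\nabla\psi(y^*))$, so that $s^*\in\partial\mathcal N(y_1^*)$. We call the limit \emph{strictly complementary} if $s^*\in\ri\partial\mathcal N(y_1^*)$.

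\begin{corollary}\label{cor:id}
Under the assumptions of Theorem~\ref{thm:main}, the iterates of Algorithm~\ref{alg1} or~\ref{alg2} satisfy the following for all sufficiently large $k$.
\begin{enumerate}
\item[(a)] If $\mathcal N$ is the $\ell_1$ norm, then $\supp y_1^*\subseteq\supp y_1^k\subseteq\{j\mid|s_j^*|=1\}$.
\item[(b)] If $\mathcal N$ is the nuclear norm, then $\rank y_1^*\le\rank y_1^k\le\#\{j\mid\sigma_j(s^*)=1\}$, where $\sigma_j$ denotes the $j$-th singular value.
\end{enumerate}
If the limit is strictly complementary, then $y_1^k$ eventually has exactly the support, respectively the rank, of $y_1^*$.
\end{corollary}

\begin{proof}
The lower bounds follow from $y^k\to y^*$. Let $s^k$ be the first block of $\varrho^{-1}(\xi_g^k-\nabla\psi(y^k))$. Then $s^k\in\partial\mathcal N(y_1^k)$, and $s^k\to s^*$ by Theorem~\ref{thm:main}(a) or Theorem~\ref{thm:multi}.

In case (a), $|s_j^k|=1$ for every $j\in\supp y_1^k$. In case (b), all singular values of $s^k$ are at most $1$, and at least $\rank y_1^k$ of them equal $1$. An entry or a singular value of modulus less than $1$ at $s^*$ has modulus less than $1$ at $s^k$ for large $k$. This gives the upper bounds. Strict complementarity says precisely that the lower and upper bounds coincide.
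\end{proof}

\begin{remark}
The passage from convergent subgradients to identification is well known. See \cite{HL} for partly smooth functions, \cite{FMP} for two-sided bounds without strict complementarity, and \cite{LFP} for the classical ADMM. The new point is that the subgradients converge although the penalty tends to infinity.
\end{remark}

\section{Conclusion}\label{sec:concl}

On finite-dimensional convex problems with a KKT point, AsPADMM with fixed proximal terms converges at the rate $o(1/K)$, and polynomially faster if the objective is semialgebraic. Under strict complementarity, its iterates recover the support or the rank of their limit in finitely many steps. The $o(1/K)$ rate cannot be improved for general convex objectives, and it fails in $\ell^2$. Our results are asymptotic: they give no explicit bound on $\varepsilon$ or on the identification time. They also do not cover the general variable proximal terms of \cite[Algorithm 4]{LCB}.

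\appendix
\section{Weak convergence in Hilbert spaces}

The proof below compares the energies at two cluster points, an idea taken from \cite{JR,BFN}.

\begin{proposition}\label{prop:weak}
Let $\cX,\cY,\cZ$ be real Hilbert spaces, let all operators be bounded, and let the two operators in \eqref{pd} be coercive. If \eqref{P} has a KKT point, then Algorithm~\ref{alg1} satisfies $|F(w^K)-F^*|+\|r^K\|=O(1/K)$, and $(w^k,z^k)$ converges weakly to a KKT point.
\end{proposition}

\begin{proof}
Again let $\lambda=1$. Inequality \eqref{norm}, Lemmas~\ref{lem:energy} and~\ref{lem:stab}, and estimate \eqref{rho} do not use the dimension. They give the $O(1/K)$ rate, the boundedness of the iterates, and the convergence of $E_k(\omega)$ for every KKT point $\omega$.

The operator $(w,z)\mapsto(\partial F(w)-\cA^*z,\ \cA w-c)$ is maximal monotone. So by \eqref{rho}, every weak cluster point of $(\bar w^k,\hat z^k)$ is a KKT point. It follows that
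\[
\limsup_k\,\ip{a}{\hat z^k}\le\sup_{z\in Z^*}\ip{a}{z}\qquad\text{for every }a\in\cZ .
\]
By \eqref{avg} and $\sum_k1/t_k=\infty$, the same inequality holds for $z^k$. Hence all weak cluster points of $z^k$ lie in $Z^*$. If $z_1$ and $z_2$ are two of them, then $\ip{z^k}{z_1-z_2}$ converges by \eqref{indep}. This forces $z_1=z_2$.

By weak lower semicontinuity, all weak cluster points of $w^k$ lie in $W^*$. Let $w_1$ and $w_2$ be two of them, and put $w=(x,y):=w_1-w_2$. Since $E_k(w_1,z_1)-E_k(w_2,z_1)$ converges, the sequence $\ell_k:=\ip{u^k}{By}+\ip{\cR w^k}{w}$ has a limit $\ell$. Let
\[
m_k:=\ip{By^k}{By}+\ip{\cR w^k}{w},\qquad\beta_k:=(t_k-1)\ip{\cR\Delta^k}{w}.
\]
By \eqref{avg} and Lemma~\ref{lem:stab},
\[
m_{k+1}-\ell=\Big(1-\frac1{t_k}\Big)(m_k-\ell)+\frac{\ell_{k+1}-\ell+\beta_k}{t_k},\qquad\sum_k\frac{\beta_k^2}{t_k}<\infty .
\]
For any $\eta>0$ we have $|\beta_k|\le\eta+\beta_k^2/\eta$, and so $\limsup_k|m_k-\ell|\le\eta$. Thus $m_k$ converges. Comparing its limits along the two subsequences gives $|w|^2=0$. Also $\cA w=0$, and $\|w\|_\Sigma=0$ by \eqref{gap}. By \eqref{norm}, $w_1=w_2$.
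\end{proof}

\end{document}
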